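# The Deterministic Complexity of Nonsmooth Convex Minimization With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a convex function of $N$ variables can be evaluated, together with a $\delta$-subgradient, to any tolerance $\delta$ at cost $c(\delta)$, where $c$ is nonincreasing and $c(\delta/2)/c(\delta)$ is bounded. For 1-Lipschitz functions with a minimizer in the unit ball, we determine, up to a constant factor, the least worst-case evaluation work that a deterministic method needs to reach accuracy $\varepsilon\le 1/4$. If $c(\delta)=\delta^{-\alpha}$ with $\alpha>0$, and also $\varepsilon\le 1/N$, this work is of order $N\ln(2N)\,\varepsilon^{-\alpha}$. The optimal method does not depend on $c$. The lower bound extends to randomized methods that use no tolerance below $\varepsilon N^{-1/5}$, and to all randomized methods when $c(\delta)=\delta^{-\alpha}$ with $\alpha>4$.

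## 1. Introduction

This paper determines how much work can be saved by evaluating a convex function $f\colon R^N\to R$ inexactly while minimizing it. We assume that $f$ is available only through *calls*. A call $(y,\delta)$ consists of a point $y\in R^N$ and a tolerance $\delta>0$. It returns an affine function $\ell$ such that

$$\ell\le f\ \text{ on } R^N,\qquad \ell(y)\ge f(y)-\delta. \tag{1}$$

Any answer satisfying (1) is *admissible*, and its choice may depend on earlier calls.

This is the model of Kiwiel [9]. Indeed, $\ell(y)$ and $\nabla\ell$ are an approximate value and a $\delta$-subgradient, while the linearization formed from such data in [9] satisfies (1) with $3\delta$ in place of $\delta$. The standard example is $f=\sup\{\phi_u:u\in U\}$, where a call solves the inner maximization to within $\delta$.

A call with tolerance $\delta$ costs $c(\delta)>0$. We suppose that, for some constant $D$,

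$$c \text{ is nonincreasing},\qquad c(\delta/2)\le Dc(\delta)\quad\text{for all }\delta>0. \tag{2}$$

This covers power and polylogarithmic costs. The *work* of a run is the total cost of its calls; other computations are not counted.

Let $F_N$ be the class of convex 1-Lipschitz functions on $R^N$ that attain their minimum $f^*$ in the Euclidean unit ball. An *$\varepsilon$-method* is a deterministic method that stops with a point $x$ satisfying $f(x)\le f^*+\varepsilon$, for every $f\in F_N$ and all admissible answers. Let $W(N,\varepsilon)$ be the infimum of the worst-case work of such methods. With exact evaluations, the optimal number of calls is known [13], [3], [14] to be of order

$$T(N,\varepsilon)=\begin{cases}\varepsilon^{-2}, & \varepsilon\ge N^{-1/2},\\ N\ln\big(e/(\varepsilon\sqrt N)\big), & \varepsilon\le N^{-1/2}.\end{cases}$$

We prove that for all $N\ge1$ and $0<\varepsilon\le1/4$, up to factors depending only on $D$, the quantity $W(N,\varepsilon)$ equals

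$$\Phi(N,\varepsilon)=T\big(N,\max\{\varepsilon,1/N\}\big)\,c(\varepsilon)+N\sum_{j\ge0:\ 2^j\varepsilon\le N^{-1/2}}c(2^j\varepsilon). \tag{3}$$

Thus for $\varepsilon\ge1/N$ no deterministic rule for choosing tolerances gains more than a constant factor over one fixed tolerance. Below $1/N$, the first term stops accumulating calls, and each further binary digit of accuracy adds only about $N$ calls at a coarser tolerance. In particular,

$$W(N,\varepsilon)\asymp N\ln(2N)\,\varepsilon^{-\alpha}\qquad\text{if } c(\delta)=\delta^{-\alpha},\ \alpha>0,\ \varepsilon\le\min\{1/4,1/N\}. \tag{4}$$

The upper bound in (4) holds for every convex function on every convex body, given a bound on its range, and the constant depends only on $\alpha$.

Kiwiel [9] tightens the tolerance adaptively in order to save work, and proves convergence without estimating the saving. De Oliveira and Sagastizábal [15] develop this idea for level bundle methods. Cutting plane methods are known to tolerate errors of order $\varepsilon$; see [13], Gladin, Gasnikov and Dvurechensky [7], and Obozov and Gasnikov [14]. The resulting bound $O(T(N,\varepsilon))\,c(\varepsilon)$ is the best that we know of for $F_N$. It exceeds (4) by an unbounded factor as $\varepsilon\to0$. From the other side, the classical hard instances give only $N\varepsilon^{-\alpha}$ (Lemma 4.3). So neither bound has the right order.

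Costs of accuracy have been studied mainly for smooth problems. Van Dessel and Glineur [18] optimize the tolerances of given methods, and Weissmann, Wilson and Zech [19] remove a factor $\ln(1/\varepsilon)$ from the cost of linearly convergent iterations. Paing and Jacot [16] obtain matching bounds for randomized methods when a gradient with error $\delta$ in norm costs $\delta^{-\alpha}$, $\alpha>2$. These results do not yield (3).

Our algorithm adds a rounding step to the center of gravity method of Levin [10] (see also [13]). It maintains inner and outer approximations to a convex set, as do Dong et al. [5] for a different purpose. The harder part is the lower bound of order $N\ln N$. It cannot come from hiding the function below the error level, because with unlimited coarse calls $O(N)$ accurate ones suffice (Section 5). We show instead that even $\exp(N^{1/3}/8)$ coarse calls are too few. This resembles the obstruction to deterministic volume computation found by Bárány and Füredi [1].

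The construction shields a maximum of linear functions by a "wall", an idea due to Bubeck et al. [4]. Their chain of linear functions has length about $\sqrt N$. Ours must be longer than the dimension, so the wall is made to move along a path. The path is built with techniques from discrepancy theory due to Lovett and Meka [12] and Levy, Ramadas and Rothvoss [11].

Section 2 describes the algorithm, and Section 3 bounds its work. Section 4 proves the lower bound. Section 5 treats randomization and other variants, and Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $B$ for the unit ball. A *support* of a convex function at $y$ is an affine minorant that agrees with it at $y$. The center of gravity of a convex body $P$ is $\operatorname{cg}(P)$. We use Grünbaum's inequality [8]: every closed halfspace containing $\operatorname{cg}(P)$ contains at least $1/e$ of the volume of $P$.

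## 2. The Method

Let $f\colon R^N\to R$ be convex, let $G$ be a convex body, and put $f_G=\min_Gf$. Suppose that a positive bound $V\ge\max_Gf-f_G$ is known. The level sets

$$S(\tau)=\{x\in G: f(x)\le f_G+\tau\}$$

satisfy

$$\operatorname{vol}S(\tau')\ge(\tau'/\tau)^N\operatorname{vol}S(\tau)\qquad\text{for }0<\tau'\le\tau, \tag{5}$$

as one sees by contracting $S(\tau)$ towards a minimizer.

The center of gravity method shrinks a body $P$ that contains a level set. With a coarse tolerance it may stall: once $\operatorname{cg}(P)$ is nearly optimal, an answer at that point need not justify any cut, although $P$ may still be far larger than the level set. We therefore move the trial points slightly off the center, in affinely independent directions. Each trial point then gives either a good cut or a new vertex of a large simplex inside a level set.

**ALGORITHM 2.1.**

*Step 0 (Initialization).* Given $\varepsilon>0$, put $\Lambda=32N^3$. Let $K$ be the least nonnegative integer with $(\varepsilon/2)(2N)^K\ge V/\Lambda$, and let $\delta_k=(\varepsilon/2)(2N)^{K-k}$ for $0\le k\le K$. Set $P=G$ and $k=0$.

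*Step 1 (Search).* Set $Q=P$. Repeat the following $\lceil2.2N\ln\Lambda\rceil$ times: set $y=\operatorname{cg}(Q)$, obtain $\ell$ from the call $(y,\delta_k)$, and replace $Q$ by $\{x\in Q:\ell(x)\le\ell(y)\}$. Among these calls take one with the least $\ell(y)$, and set $x_k=y$, $U_k=\ell(y)+\delta_k$ and $Z=\{x_k\}$.

*Step 2 (Stopping criterion).* If $k=K$, return $x_k$.

*Step 3 (Trial point finding).* Choose $u\ne0$ such that $\langle u,\cdot\rangle$ is constant on $Z$. Let $p^+$ maximize and $p^-$ minimize $\langle u,\cdot\rangle$ on $P$. Of the two points

$$\big(N\operatorname{cg}(P)+p^\pm\big)/(N+1),$$

let $y$ be one with the larger value of $|\langle u,y-x_k\rangle|$.

*Step 4 (Cut or vertex).* Obtain $\ell$ from the call $(y,\delta_k)$. If $\ell(y)>U_k+\delta_k$, replace $P$ by $\{x\in P:\ell(x)\le U_k+\delta_k\}$. Otherwise add $y$ to $Z$. If $Z$ has at most $N$ points, go to Step 3.

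*Step 5 (Accuracy updating).* Replace $k$ by $k+1$ and return to Step 1.

The steps performed with one value of $k$ form a *stage*. The cuts of Step 1 may remove all minimizers, so they are applied only to the copy $Q$. Those of Step 4 are safe and are kept for later stages. The algorithm uses neither the cost function nor a Lipschitz constant.

## 3. Convergence and Work

**THEOREM 3.1.** *Each stage of Algorithm 2.1 makes at most $10N\ln\Lambda$ calls, and $f(x_k)\le f_G+2\delta_k$. Hence the algorithm returns $x\in G$ with $f(x)\le f_G+\varepsilon$ after work at most*

$$10N\ln(32N^3)\sum_{k=0}^Kc(\delta_k). \tag{6}$$

*Proof.* Write $\delta=\delta_k$. We show by induction that at the start of each stage

$$S(\delta)\subset P\subset G,\qquad\operatorname{vol}P\le\Lambda^N\operatorname{vol}S(\delta). \tag{7}$$

For $k=0$ this follows from (5), since $G=S(V)$ and $\delta_0\ge V/\Lambda$.

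Suppose that every call of Step 1 has $\ell(y)>f_G+\delta$. Then $\ell<\ell(y)$ on $S(\delta)$. So each cut keeps $S(\delta)$ and multiplies $\operatorname{vol}Q$ by at most $1-1/e$. Since $(1-1/e)^{2.2}<1/e$, this contradicts (7). Therefore

$$f_G\le f(x_k)\le U_k\le f_G+2\delta. \tag{8}$$

By (8), the cuts of Step 4 keep $S(\delta)$. The trial point $y$ is the center of gravity of a body $(NP+p^\pm)/(N+1)\subset P$, whose volume is at least $e^{-1}\operatorname{vol}P$. A cut removes the halfspace $\{\ell\ge\ell(y)\}$, and hence at least $e^{-2}$ of the volume of $P$. Since $(1-e^{-2})^7<1/e$, (7) allows at most $7N\ln\Lambda$ cuts.

The values of $\langle u,\cdot\rangle$ at the two candidates in Step 3 differ by $\langle u,p^+-p^-\rangle/(N+1)$. Thus

$$|\langle u,y-x_k\rangle|\ge\langle u,p^+-p^-\rangle/(4N)>0. \tag{9}$$

In particular $y\notin Z$, so only $N$ calls of Step 4 give no cut. The stage makes at most $\lceil2.2N\ln\Lambda\rceil+7N\ln\Lambda+N\le10N\ln\Lambda$ calls.

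It remains to restore (7) when $k<K$. Let $y_1,\dots,y_N$ be the points added to $Z$, and $u_1,\dots,u_N$ the corresponding directions. By (1) and (8), $f(y_i)\le U_k+2\delta\le f_G+4\delta$. Hence $\operatorname{conv}Z\subset S(4\delta)$.

Let $w_i$ be the length of the range of $\langle u_i,\cdot\rangle$ on the final body $P$ of the stage. The matrix $(\langle u_i,y_j-x_k\rangle)$ is triangular. Since $P$ only shrinks, (9) shows that its $i$th diagonal entry has modulus at least $w_i/(4N)$. Thus the $u_i$ are independent, and

$$\operatorname{vol}P\le\frac{w_1\cdots w_N}{|\det(u_i)|}\le(4N)^N|\det(y_j-x_k)|=(4N)^NN!\operatorname{vol}(\operatorname{conv}Z).$$

By (5) the right side is at most

$$(4N^2)^N\operatorname{vol}S(4\delta)\le(32N^3)^N\operatorname{vol}S\big(\delta/(2N)\big).$$

This proves (7) for the next stage. ∎

For $c(\delta)=\delta^{-\alpha}$ the sum in (6) is at most $(2/\varepsilon)^\alpha/(1-2^{-\alpha})$, whatever $G$ and $V$ are.

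When $\varepsilon\ge1/N$, a fixed tolerance will suffice. The next bound is known (see [14]); we include a short proof.

**PROPOSITION 3.2.** *For $0<\varepsilon\le1/4$ there is an $\varepsilon$-method that makes $O(T(N,\varepsilon))$ calls, all with tolerance $\varepsilon/4$.*

*Proof.* Let $x^*\in B$ minimize $f\in F_N$. Let $\ell_t$ be the answer at $y_t$, and $g_t=\nabla\ell_t$. Since $\ell_t\le f$ on $R^N$, we have $|g_t|\le1$. We return the point with the least $\ell_t(y_t)$, which succeeds if some $f(y_t)\le f^*+\varepsilon/2$. If this fails for $t=1,\dots,n$, then

$$\langle g_t,x^*-y_t\rangle<-\varepsilon/4\qquad(t\le n).$$

It suffices to bound such $n$.

If $\varepsilon\ge N^{-1/2}$, take $y_1=0$ and $y_{t+1}=y_t-(\varepsilon/4)g_t$. Each step reduces $|y_t-x^*|^2$ by at least $\varepsilon^2/16$, so $n\le16/\varepsilon^2$.

Otherwise use the cuts of Step 1, starting from $Q=2B$. After $n$ cuts $Q$ contains $x^*+Y$, where $Y$ is defined by $|\langle g_t,z\rangle|\le\varepsilon/4$ for $t\le n$ and $|z_i|\le\varepsilon/4$ for $i\le N$. Each of these slabs has measure at least $0.95$ under the centered Gaussian law with covariance $(\varepsilon/8)^2I$. By Šidák's inequality [17], the measure of an intersection of symmetric slabs is at least the product of their measures. Bounding the Gaussian density by its maximum gives

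$$0.95^{\,n+N}\big(\sqrt{2\pi}\,\varepsilon/8\big)^N\le\operatorname{vol}Y\le0.64^{\,n}\operatorname{vol}(2B)\le0.64^{\,n}\big(2\sqrt{2\pi e/N}\big)^N.$$

Hence $n\le3N\ln\big(28/(\varepsilon\sqrt N)\big)$. ∎

**COROLLARY 3.3.** *Under (2), $W(N,\varepsilon)\le C\,\Phi(N,\varepsilon)$ for $0<\varepsilon\le1/4$, where $C$ depends only on $D$.*

*Proof.* For $\varepsilon\ge1/N$ use Proposition 3.2. Otherwise apply Theorem 3.1 with $G=B$ and $V=2$. The term $k=K$ of (6) is bounded by a multiple of the first term of (3).

For $k<K$, the minimality of $K$ gives $\delta_k<4N/\Lambda\le N^{-1/2}$. The interval $(\delta_{k+1},\delta_k]$ contains at least $\lfloor\log_2(2N)\rfloor$ numbers $2^j\varepsilon$ with $j\ge0$, and each has $c(2^j\varepsilon)\ge c(\delta_k)$. These intervals are disjoint, so the remaining terms of (6) are bounded by a multiple of the second term of (3). ∎

## 4. Optimality

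We now prove the main result.

**THEOREM 4.1.** *If $c$ satisfies (2), there is a constant $C$, depending only on $D$, such that*

$$C^{-1}\Phi(N,\varepsilon)\le W(N,\varepsilon)\le C\,\Phi(N,\varepsilon)\qquad\text{for all }N\ge1,\ 0<\varepsilon\le1/4.$$

Its central ingredient involves no cost function. For $N^{-3/5}\le\gamma\le N^{-1/2}$ put

$$n(\gamma)=\Big\lfloor\frac N{20}\ln\frac1{\gamma\sqrt N}\Big\rfloor\le\frac{N\ln N}{200}. \tag{10}$$

**THEOREM 4.2.** *Let $N$ exceed a suitable absolute constant, let $0<\varepsilon\le1/(4\sqrt N)$, and put $\gamma=\max\{4\varepsilon,N^{-3/5}\}$. For every $\varepsilon$-method there are $f\in F_N$ and admissible answers for which the method makes either*

(i) *at least $n(\gamma)$ calls with tolerance less than $4\varepsilon$, or*

(ii) *more than $\exp(N^{1/3}/8)$ calls with tolerance less than $8N\varepsilon$.*

*The calls with tolerance less than $4\varepsilon$ may be answered exactly.*

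We need three lemmas. The first accounts for the sum in (3). It attaches costs to the classical argument with nested cubes [13], [3], and it applies to randomized methods too. A *randomized $\varepsilon$-method* stops almost surely and succeeds with probability at least $2/3$, for each $f\in F_N$ and each admissible rule for answering. Its work is its worst-case expected work.

**LEMMA 4.3.** *Let $1\le m\le N$ and $h_j=3\cdot8^{-j}/\sqrt m$. If $J\ge1$ and $h_J>\varepsilon$, then every randomized $\varepsilon$-method has work at least $(m/6)\sum_{j=0}^{J-1}c(h_j)$.*

*Proof.* Put $\|x\|=\max_{i\le m}|x_i|$ and $r_j=2^jh_j$, so that $r_{j+1}=r_j/4$. Let $\sigma_1,\dots,\sigma_J$ be independent and uniform in $\{-1,1\}^m\times\{0\}^{N-m}$. Starting from $\xi_0=0$ and $b_0=0$, define

$$\xi_j=\xi_{j-1}+r_j\sigma_j,\qquad b_j=b_{j-1}+h_{j-1}/3,\qquad\psi_j(x)=2^{-j}\|x-\xi_j\|+b_j.$$

Let $f_j=\max_{0\le i\le j}\psi_i$ and $f=f_J$. Since $\|\xi_J-\xi_j\|\le r_j/3$, we have $\xi_J\in B$ and $f^*=f(\xi_J)=b_J$. Thus $f\in F_N$.

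The triangle inequality gives

$$\psi_{j+1}(x)-\psi_j(x)\le\tfrac{11}{24}h_j-2^{-j-1}\|x-\xi_j\|.$$

Summing, we obtain $f\le f_j+h_j$. Moreover, $\|x-\xi_j\|\ge r_j$ implies both $\psi_{j+1}(x)\le\psi_j(x)$ and $\|x-\xi_{j+1}\|\ge r_{j+1}$. By induction,

$$\|x-\xi_j\|\ge r_j\quad\Longrightarrow\quad f(x)=f_j(x)\ \text{ and }\ f(x)\ge f^*+h_J. \tag{11}$$

We answer a call $(y,\delta)$ by disclosing signs. If all are already disclosed, we answer exactly. Otherwise let $j$ be the first index for which $\sigma_j$ has hidden entries. If $\delta\ge h_{j-1}$, we return a support of $f_{j-1}$ at $y$. If $\delta<h_{j-1}$, we disclose the hidden $\sigma_{j,i}$ in order of decreasing $|y_i-\xi_{j-1,i}|$ until a *miss* occurs, meaning $\sigma_{j,i}(y_i-\xi_{j-1,i})\le0$.

At a miss, $|y_i-\xi_{j,i}|=r_j+|y_i-\xi_{j-1,i}|$, and no hidden coordinate can give a larger value. By (11), the disclosed signs then determine a support of $f$ at $y$, which we return. If $\sigma_j$ is exhausted without a miss, we repeat the procedure for the same call.

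Given the past, the hidden signs remain uniform, so each disclosure is a miss with probability at least $1/2$. A call has at most one miss, and a call with a miss in $\sigma_j$ costs at least $c(h_{j-1})$. Hence the expected work is at least $\frac12\sum_{j=1}^Jc(h_{j-1})\,\mathbf E\,m_j$, where $m_j$ is the number of disclosed entries of $\sigma_j$.

If a sign is still hidden at the end, (11) shows that the output fails with conditional probability at least $1/2$. So all signs are disclosed with probability at least $1/3$, and $\mathbf E\,m_j\ge m/3$. ∎

Next we construct many unit vectors that are all negative, with a definite margin, at one point of $B$. Each vector may be chosen freely in a large subspace. Put

$$q=(1+20/N)^{-1},\qquad a_t=q^t/\sqrt N.$$

Then $\sum_{t\ge1}a_t^2\le1$ and $a_{n(\gamma)}\ge\gamma$.

**LEMMA 4.4.** *Let $N\ge3$. One can assign to $v_1,\dots,v_{t-1}$ a subspace $L_t$ of codimension at most $N/4+2$ so that the following holds. If each $v_t$ is a unit vector of $L_t$, then the points $z_0=0$, $z_t=z_{t-1}-a_tv_t$ satisfy*

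$$|z_t|\le1,\qquad\langle v_i,z_t\rangle\le-a_t\quad\text{for all }i\le t. \tag{12}$$

*Proof.* Before step $t$, put $r_i=-\langle v_i,z_{t-1}\rangle/a_t$ for $i<t$, and $\varphi_t=\sum_{i<t}1/r_i$. We maintain $r_i\ge1$ and $\varphi_t\le N/16$, which hold trivially for $t=1$.

The quadratic form $H(v)=\sum_{i<t}\langle v_i,v\rangle^2/r_i$ has trace $\varphi_t$, so at most $N/8$ of its eigenvalues exceed $1/2$. Likewise, at most $N/8$ of the $r_i$ are less than 2. Let $L_t$ be the orthogonal complement of the following vectors: the eigenvectors with eigenvalue above $1/2$, the $v_i$ with $r_i<2$, the point $z_{t-1}$, and $\sum_{i<t}v_i/r_i^2$.

Take a unit vector $v_t\in L_t$ and put $\beta_i=\langle v_i,v_t\rangle$. For each $i<t$, either $\beta_i=0$ or $r_i\ge2$. Therefore

$$-\langle v_i,z_t\rangle/a_t=r_i+\beta_i\ge1\quad(i<t),\qquad-\langle v_t,z_t\rangle/a_t=1.$$

Also $|z_t|^2=\sum_{i\le t}a_i^2\le1$, which gives (12). The same alternative yields

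$$\frac1{r_i+\beta_i}=\frac1{r_i}-\frac{\beta_i}{r_i^2}+\frac{\beta_i^2}{r_i^2(r_i+\beta_i)}\le\frac1{r_i}-\frac{\beta_i}{r_i^2}+\frac{\beta_i^2}{2r_i}.$$

On summation the linear terms cancel, and the quadratic terms contribute $H(v_t)/2\le1/4$. Including the new index $i=t$ and using $a_{t+1}=qa_t$, we get

$$\varphi_{t+1}\le q(\varphi_t+5/4)\le N/16.$$

The new ratios are at least $1/q>1$, so the induction is complete. ∎

We now make the path random. Fix $\gamma\in[N^{-3/5},N^{-1/2}]$, and put $n=n(\gamma)$ and $b=\lceil\ln N\rceil$. For $t=1,\dots,n$, draw $v_t$ uniformly from the unit vectors of $L_t$ that are orthogonal to all $z_{jb}$ with $jb<t$. We may also require orthogonality to at most $N/8$ further vectors determined by the past. By (10), for large $N$ the available subspace has dimension at least $N/2$. Put $\Pi_t=\operatorname{conv}\{z_0,\dots,z_t\}$.

A point $y$ is *announced at time $t$* if it is chosen after $v_t$ and before $v_{t+1}$, using only the past and independent randomness. For such a point let $p$ be its projection on $\Pi_t$, and put

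$$d=|y-p|,\qquad\theta=(y-p)/d,$$

with $\theta=0$ if $d=0$. Thus $\langle\theta,z-p\rangle\le0$ for $z\in\Pi_t$.

**LEMMA 4.5.** *Let $\mu\ge2(\ln N)/\sqrt N$ and $M=\exp(\mu^2N/8)$, and suppose that at most $M+1$ points are announced. If $N$ exceeds an absolute constant, then with probability at least $9/10$ every announced point $y$, with its own $t,p,d,\theta$, satisfies*

$$|\langle v_s,y\rangle|\le\mu d+\mu^2\qquad\text{for }t<s\le n, \tag{13}$$

$$\langle\theta,z-p\rangle\le\mu\qquad\text{for }z\in\Pi_n. \tag{14}$$

*Proof.* Let $v$ be uniform on the unit sphere of a subspace of dimension $k\ge N/2$. The even moments of a coordinate of $v$ are at most those of a centered normal variable of variance $1/k$. Hence $\mathbf E\exp\langle v,h\rangle\le\exp(|h|^2/N)$. So if $h$ is determined before $v_s$, then $|\langle v_s,h\rangle|\le\mu|h|$ except with probability $2e^{-\mu^2N/4}$.

Apply this to $h=y-p$, and to $h=z_i-z_{b\lfloor i/b\rfloor}$ for $i<s$. The latter vectors have length at most $b/\sqrt N\le\mu$, and $v_s$ is orthogonal to $z_{b\lfloor i/b\rfloor}$. Outside the exceptional events we thus have $|\langle v_s,z_i\rangle|\le\mu^2$ for $i<s$. Then $|\langle v_s,p\rangle|\le\mu^2$, and (13) follows.

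For (14), condition on the past at the announcement, and put $\lambda=\mu N/2$. The process

$$\exp\Big(\lambda\langle\theta,z_s-z_t\rangle-\frac{\lambda^2}N\sum_{t<i\le s}a_i^2\Big),\qquad s\ge t,$$

is a nonnegative supermartingale. By the maximal inequality, $\max_{s\ge t}\langle\theta,z_s-z_t\rangle\le\mu$ except with probability $e^{-\mu^2N/4}$. Since $\langle\theta,z-p\rangle\le0$ on $\Pi_t$, this gives (14).

The total exceptional probability is at most $[2n^2+(M+1)(2n+1)]M^{-2}$. It tends to zero by (10), because $M\ge\exp((\ln N)^2/2)$. ∎

*Proof of Theorem 4.2.* We first rescale. Put $\rho=4\varepsilon/\gamma\le1$. Applying the given method to $\rho f$ yields a $(\gamma/4)$-method for $f$, with all tolerances divided by $\rho$. Let

$$n=n(\gamma),\qquad\mu=N^{-1/3},\qquad M=\exp(\mu^2N/8),\qquad w=\gamma/(4\mu)\le1.$$

We may assume $n\ge1$. Since $\rho\gamma=4\varepsilon$ and $2\rho\le8N\varepsilon$, it suffices to force a $(\gamma/4)$-method to make either $n$ calls with $\delta<\gamma$, which we term *accurate*, or more than $M$ calls with $\delta<2$. Put $m=\lfloor N/8\rfloor$. For large $N$, (10) and $\gamma\ge N^{-3/5}$ give

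$$9\mu^2\le\frac\gamma{\ln N}\le\min\Big\{\frac\gamma4,\frac{m\gamma}{4n}\Big\}. \tag{15}$$

*The answers.* We build $f$ as the maximum of a growing list of pieces, initially $|x|-2$ and the constant $-3\gamma/4$. A call with $\delta\ge2$ is answered by a support of $|x|-2$.

Consider a call $(y,\delta)$ with $\delta<2$, made after $t$ accurate calls. We announce $y$ at time $t$ and add the *wall piece*

$$E_y(x)=w\langle\theta,x-p\rangle-\gamma.$$

If the call is accurate, we also set $y_{t+1}=y$, draw $v_{t+1}$, and add the piece $A_{t+1}$, where

$$A_s(x)=\langle v_s,x\rangle-\frac{s\gamma}{4n}.$$

Each $v_s$ is drawn orthogonal to those $y_i$, $s-m<i\le s$, that have been defined. We answer with a support at $y$ of the maximum of the current pieces.

We interrupt the simulation when the method issues its $n$th accurate call or its $(\lfloor M\rfloor+1)$th call with $\delta<2$. That call and all later ones will be answered exactly from the final $f$. If the method stops earlier, we process its output as one more accurate call. When no further point is to be announced, we draw the remaining $v_s$ by the same rule and add the remaining pieces $A_s$, $s\le n$. Fix an outcome for which (13) and (14) hold, and let $f$ be the maximum of all the pieces.

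*The function.* Every piece is convex and 1-Lipschitz. By (12), $|z_n|\le1$ and $A_s(z_n)\le-\gamma$. By (14), $E_y(z_n)\le w\mu-\gamma=-3\gamma/4$. Hence $f\in F_N$ and $f^*=f(z_n)=-3\gamma/4$.

A wall piece added at time $t$ satisfies

$$E_y(x)\le w\operatorname{dist}(x,\Pi_t)-\gamma,\qquad\text{with equality at }x=y. \tag{16}$$

Since $0\in\Pi_t$, it follows that $|x|-2\le f(x)\le|x|$. So the answers to calls with $\delta\ge2$ are admissible.

*Admissibility of the other answers.* Each answer is a minorant of $f$. We must bound, at a point $y$ announced at time $t$, the pieces added after its answer. The sets $\Pi_t$ increase, so by (16) no later wall piece exceeds $E_y(y)$ at $y$. For the later pieces $A_s$ there are two cases.

If $d\ge8\mu$, then $wd\ge2\gamma$. By (13) and (15),

$$A_s(y)\le\tfrac98\mu d\le\tfrac12wd\le wd-\gamma=E_y(y),$$

so the answer is exact.

If $d<8\mu$, then $|\langle v_s,y\rangle|\le9\mu^2\le\gamma/4$ for $s>t$. The answer has value at least $-3\gamma/4$ at $y$, so its error is at most $\gamma$. This suffices unless the call is accurate. In that case put $i=t+1$, so that $A_i(y)=-i\gamma/(4n)$. For $i<s<i+m$, orthogonality gives $A_s(y)<A_i(y)$. For $s\ge i+m$, (15) gives

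$$A_s(y)\le9\mu^2-\frac{(i+m)\gamma}{4n}\le A_i(y).$$

So accurate calls are answered exactly.

*Conclusion.* The simulation is thus a genuine run on $f$, and the method must terminate. If it stopped before the interruption, its output would be $y_i$ for some $i\le n$. Then

$$f(y_i)\ge A_i(y_i)\ge-\gamma/4=f^*+\gamma/2,$$

which is impossible for a $(\gamma/4)$-method. Hence the interruption occurs. ∎

*Proof of Theorem 4.1.* The upper bound is Corollary 3.3. For the lower bound we treat the two terms of (3) separately. Implied constants depend only on $D$.

Apply Lemma 4.3 with

$$m=\min\{N,\lfloor1/(16\varepsilon^2)\rfloor\}\ge\min\{N,\varepsilon^{-2}\}/32.$$

Then $h_1>\varepsilon$. Take the largest $J$ with $h_J>\varepsilon$. Since $h_{J-1}\le64\varepsilon$, the lemma gives

$$W(N,\varepsilon)\gtrsim\min\{N,\varepsilon^{-2}\}\,c(\varepsilon). \tag{17}$$

If the sum in (3) is nonempty, then $m\ge N/32$, and its arguments $2^j\varepsilon$ lie in $[h_{J+1},h_0)$. Each interval $[h_{i+1},h_i)$, $0\le i\le J$, contains at most three of them, and these are at least $h_{\min\{i,J-1\}}/64$. The sum is therefore at most $6D^6\sum_{i<J}c(h_i)$. By Lemma 4.3, $W$ dominates the second term of (3).

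If $N$ is bounded in terms of $D$, or $\varepsilon\ge1/(12\sqrt N)$, then (17) accounts for the first term. Otherwise apply Theorem 4.2. Here

$$\ln\frac1{\gamma\sqrt N}=\min\Big\{\ln\frac1{4\varepsilon\sqrt N},\ \frac{\ln N}{10}\Big\},$$

so $n(\gamma)\gtrsim T(N,\max\{\varepsilon,1/N\})$. In case (i) the work is at least $D^{-2}n(\gamma)c(\varepsilon)$. In case (ii) it is at least

$$\exp(N^{1/3}/8)\,D^{-\lceil\log_2(8N)\rceil}c(\varepsilon),$$

which exceeds $n(\gamma)c(\varepsilon)$ for $N$ large in terms of $D$. ∎

## 5. Modifications

We first consider randomization. The function in Theorem 4.2 depends on the calls. It can be fixed in advance if the method does not use tolerances much smaller than $\varepsilon$.

**THEOREM 5.1.** *Assume (2), and let $0<\varepsilon\le1/4$. A randomized $\varepsilon$-method has work at least $C^{-1}\Phi(N,\varepsilon)$ in each of the following cases:*

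(i) *the method uses no tolerance below $\varepsilon N^{-1/5}$, and then $C$ depends only on $D$;*

(ii) *$c(\delta)=\delta^{-\alpha}$ with $\alpha>4$, and then $C$ depends only on $\alpha$.*

*Proof.* Lemma 4.3 covers randomized methods. As in the preceding proof, it remains to obtain the first term of (3) for large $N$ and $\varepsilon<1/(12\sqrt N)$.

Fix $\kappa\in(0,1/40]$, taking $\kappa=1/40$ in case (i) and requiring $\alpha(1/4-2\kappa)>1$ in case (ii). Put

$$\gamma=\max\{4\varepsilon,N^{-1/2-\kappa}\},\qquad\mu=N^{-1/2+\kappa},\qquad w=\sqrt\gamma,\qquad\eta=5w\mu.$$

Let $n=n(\gamma)$ and $M=\exp(N^{2\kappa}/8)$. Then $n\gtrsim T(N,\max\{\varepsilon,1/N\})$, with a constant depending on $\kappa$. Also $\eta/\gamma=5\mu/w\le5N^{-1/4+3\kappa/2}$. So for large $N$ we have $\eta\le\gamma$ and $\mu\le w/4$. Rescale by $\rho=4\varepsilon/\gamma$ as before.

Draw the path independently of the method, with no further orthogonality conditions, and put

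$$f(x)=\max\Big\{|x|-2,\ \max_{s\le n}\langle v_s,x\rangle,\ w\operatorname{dist}(x,\Pi_n)-\gamma\Big\}.$$

By (12), $f\in F_N$ and $f^*=f(z_n)=-\gamma$. Again $|x|-2\le f(x)\le|x|$, and calls with $\delta\ge2$ are answered as before.

Now term a call accurate if $\delta<2\gamma$. A call $(y,\delta)$ with $\delta<2$, made after $t$ accurate calls, is announced at time $t$. It is answered by a support at $y$ of

$$\max\Big\{|x|-2,\ \max_{s\le t'}\langle v_s,x\rangle,\ w(\langle\theta,x-p\rangle-\mu)-\gamma\Big\}, \tag{18}$$

where $t'=t+1$ for an accurate call and $t'=t$ otherwise. Interrupt this simulation at the $n$th accurate call, the $(\lfloor M\rfloor+1)$th call with $\delta<2$, or the first call with $\delta<\eta$. If the method stops earlier, announce its output. Points announced at time $t$ depend only on $v_1,\dots,v_t$ and the method's randomness, so Lemma 4.5 applies. Suppose that (13) and (14) hold.

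By (14), the function (18) is a minorant of $f$. At $y$, the last term of $f$ exceeds the last term of (18) by at most $w\mu$.

If $d\ge2w$, then for $s>t$ we have

$$\langle v_s,y\rangle\le\mu d+\mu^2\le wd/2\le wd-\gamma.$$

So the error is at most $w\mu\le\eta$. Moreover, $f(y)\ge\gamma-w\mu\ge0$.

If $d<2w$, then $|\langle v_s,y\rangle|\le\eta/2$ for $s>t$. An accurate call includes $v_{t+1}$ in (18), so its error is at most $\eta$. Any other call has error at most $\eta/2+w\mu+\gamma\le2\gamma$. Moreover, $f(y)\ge\langle v_{t+1},y\rangle\ge-\gamma/2$.

Thus all simulated answers are admissible, and an output produced before the interruption fails. For each path, define an admissible rule that gives the simulated answers until the interruption or the first inadmissible one, and exact answers from then on. With probability at least $2/3-1/10>1/2$, the method succeeds and (13), (14) hold. The run then reaches the interruption.

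In the original scale the third kind of interruption is a call with tolerance less than $\rho\eta\le\varepsilon N^{-1/4+2\kappa}$, for large $N$. Such a call is excluded in case (i), and costs at least $nc(\varepsilon)$ in case (ii). The other two kinds cost at least $nc(8\varepsilon)$ and $Mc(8N\varepsilon)$, and both are $\gtrsim nc(\varepsilon)$. Averaging over paths gives a fixed $f$ with the required expected work. ∎

*Unlimited coarse calls.* Alternative (ii) of Theorem 4.2 cannot be dropped. Make calls with tolerance $\delta=4\varepsilon$ at all points of a $\delta$-net of $B$, and let $\hat f$ be the maximum of the answers. Then $f-3\delta\le\hat f\le f$ on $B$. With $G=B$, the body

$$P=\{x\in B:\hat f(x)\le\min\nolimits_B\hat f+4\delta\}$$

lies between $S(\delta)$ and $S(7\delta)$. By (5), it satisfies (7) for the tolerance $\varepsilon/2$ with 56 in place of $\Lambda$. Step 1 now finishes in $\lceil2.2N\ln56\rceil$ calls.

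*Other domains.* Under (2), Algorithm 2.1 is optimal among deterministic methods on every convex body $G$, up to a factor depending on $D$, for the class defined by $V=1$ and for $\varepsilon\le1/(8N^2)$. Indeed, by John's theorem we may assume $B\subset G\subset NB$ after an affine change of variables. The class then contains $f/(2N)$ for all $f\in F_N$. Theorem 4.1, with accuracy $2N\varepsilon$ and cost $c(\cdot/(2N))$, gives a lower bound of order

$$N\ln(2N)\,c(\varepsilon)+N\sum_{j\ge0:\ 2^j\varepsilon\le N^{-3/2}/2}c(2^j\varepsilon).$$

Since all $\delta_k\le1/(16N^2)$, this dominates (6), as in Corollary 3.3.

*No prior bounds.* As in [9], one may wish to minimize an arbitrary convex $f\colon R^N\to R$ without knowing any constants. Let $c(\delta)=1+\delta^{-\alpha}$ with $\alpha>0$, and fix a simplex $\Delta$ with 0 in its interior. For $k=1,2,\dots$, calls with tolerance 1 at the vertices of $k\Delta$ give an upper and a lower bound for $f$ on $k\Delta$, and hence a range bound $V_k\ge1$. Take the largest $r\le k$ with $V_r\le2^kV_1$, and run Algorithm 2.1 with $G=r\Delta$, $V=V_r$ and $\varepsilon=2^{-k}$.

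Since $r\to\infty$, the outputs form a minimizing sequence. By (6), the first $k$ runs cost at most

$$C_\alpha N\ln(2N)\big(2^{\alpha k}+k^2+k\ln V_1\big).$$

So if $f$ has a minimizer, every sufficiently small accuracy $\varepsilon$ is reached with work at most $C'_\alpha N\ln(2N)\varepsilon^{-\alpha}$. Only the threshold for $\varepsilon$ depends on $f$.

## 6. Conclusions

For every cost function satisfying (2), formula (3) gives the order of the least worst-case work of deterministic minimization on $F_N$ in the model of [9]. For power costs and $\varepsilon\le\min\{1/4,1/N\}$, minimization costs as much as about $N\ln(2N)$ evaluations at the final accuracy.

The stages of Algorithm 2.1 can be padded to equal length without affecting (6). Its tolerances then follow a schedule fixed in advance, as does the constant tolerance of Proposition 3.2. So adaptive tolerances improve the deterministic worst case by at most a constant factor, although they may do much better on particular functions.

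We have counted only evaluations and have not optimized the constants. Exact centers of gravity are not essential. Up to constants, the proof of Theorem 3.1 needs only a point such that every halfspace containing it holds a fixed fraction of the volume. Such points can be found by the random walks of Bertsimas and Vempala [2] without further calls.

We have not determined the work of unrestricted randomized methods for general costs, in particular for $c(\delta)=\delta^{-\alpha}$ with $0<\alpha\le4$. For these costs and $\varepsilon\le\min\{1/4,1/N\}$, our results place it between constant multiples of $N\varepsilon^{-\alpha}$ and $N\ln(2N)\varepsilon^{-\alpha}$.

## References

1. I. BÁRÁNY & Z. FÜREDI, "Computing the volume is difficult," *Discrete Comput. Geom.*, v. 2, 1987, pp. 319–326.
2. D. BERTSIMAS & S. VEMPALA, "Solving convex programs by random walks," *J. ACM*, v. 51, 2004, pp. 540–556.
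3. G. BRAUN, C. GUZMÁN & S. POKUTTA, "Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory," *IEEE Trans. Inform. Theory*, v. 63, 2017, pp. 4709–4724.
4. S. BUBECK, Q. JIANG, Y. T. LEE, Y. LI & A. SIDFORD, *Complexity of Highly Parallel Non-Smooth Convex Optimization*, arXiv:1906.10655, 2019.
5. S. DONG, H. JIANG, Y. T. LEE, S. PADMANABHAN & G. YE, *Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity*, arXiv:2208.03811, 2022.
6. F. JOHN, "Extremum problems with inequalities as subsidiary conditions," *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, pp. 187–204.
7. E. GLADIN, A. GASNIKOV & P. DVURECHENSKY, "Accuracy certificates for convex minimization with inexact oracle," *J. Optim. Theory Appl.*, v. 204, 2025, article 1.
8. B. GRÜNBAUM, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, v. 10, 1960, pp. 1257–1261.
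9. K. C. KIWIEL, "An algorithm for nonsmooth convex minimization with errors," *Math. Comp.*, v. 45, 1985, pp. 173–180.
10. A. YU. LEVIN, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, v. 6, 1965, pp. 286–290.
11. A. LEVY, H. RAMADAS & T. ROTHVOSS, "Deterministic discrepancy minimization via the multiplicative weight update method," *Integer Programming and Combinatorial Optimization*, Springer, 2017, pp. 380–391.
12. S. LOVETT & R. MEKA, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, v. 44, 2015, pp. 1573–1582.
13. A. S. NEMIROVSKY & D. B. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
14. M. OBOZOV & A. GASNIKOV, *Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration*, arXiv:2612.37288, 2026.
15. W. DE OLIVEIRA & C. SAGASTIZÁBAL, "Level bundle methods for oracles with on-demand accuracy," *Optim. Methods Softw.*, v. 29, 2014, pp. 1180–1209.
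16. A. PAING & A. JACOT, *Convex Optimization Is Free When Accuracy Is Expensive*, arXiv:2609.35418, 2026.
17. Z. ŠIDÁK, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, v. 62, 1967, pp. 626–633.
18. G. VAN DESSEL & F. GLINEUR, *Optimal Inexactness Schedules for Tunable Oracle Based Methods*, arXiv:2309.07787, 2023.
19. S. WEISSMANN, A. WILSON & J. ZECH, *Multilevel Optimization for Inverse Problems*, arXiv:2204.13732, 2022.
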